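# Principal Angles Determine the Complexity of Zeroth-Order Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

The ZO-SVRG methods of Liu et al. probe each sampled component along $q$ random directions at the current iterate and $q$ at a reference point. Their convergence bound carries an error of order $1/(b\min\{d,q\})$, where $b$ is the mini-batch size and $d$ the dimension. We determine how much any algorithm can achieve with this feedback on large nonconvex finite sums. We give: a) upper and lower bounds, equal up to a squared logarithm, that depend on the estimator only through the principal angles between its two sets of directions, b) a sharp threshold for independent spherical directions, at which the cost of an $\epsilon$-stationary point falls from $\epsilon^{-4}$ (when $2q<d$) to $\epsilon^{-3}$ (when $2q\ge d$), and c) the optimal trade-off between stochastic queries and full-gradient snapshots. In particular, at its balanced parameter setting, the rate of Liu et al. cannot be improved for $q\le d/3$ and can be improved polynomially for $q\ge 2d/3$.

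## 1 Introduction

Zeroth-order (ZO) methods optimize a function through its values. On finite sums they face two kinds of noise, one from the sampled component and one from the probing direction. Liu, Kailkhura, Chen, Ting, Chang and Amini [1] attacked the first kind by combining random gradient estimators with SVRG. With $q$ directions per estimate, they proved that $T$ iterations give

$$\mathbb E\|\nabla f(\bar x)\|^2=O\Big(\frac dT+\frac1{b\min\{d,q\}}\Big).\tag{1}$$

The second term has no first-order counterpart. For the basic case $q=1$, they conjectured that the dependence on $T$ and $b$ is optimal.

The proof of (1) uses no relation between the directions at the iterate and those at the reference point. Later work removed the second term by changing the feedback, so that both points use the same directions [2, 3]. That leaves the original question open. Is the error caused by the way ZO-SVRG combines its measurements, or do the measurements lack the necessary information?

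**Contributions.** We answer this question for every symmetric way of drawing two orthonormal sets of directions, and for the spherical estimators of [1]. Algorithms may be randomized and adaptive, choose their smoothing parameters, use unlimited memory, and request exact full gradients. Let $\theta_1,\dots,\theta_q$ be the principal angles between the spans of the two sets. Theorem 1 shows that the function

$$J(t)=\mathbb E\sum_{j=1}^q\frac1{t^2+\sin^2\theta_j}\tag{2}$$

determines the minimax complexity. The lower bound holds with individually smooth components, in every dimension above a polylogarithm of the problem parameters.

For independent spherical directions, Theorem 2 locates the transition at $q=d/2$. In polylogarithmic dimension, one additional direction changes the exponent of $1/\epsilon$ from 4 to 3. At $2q=d$ the two spans meet only at the origin, so no direction is ever measured at both points. The exponent is nevertheless 3, and it is attained by weighting the occasional pairs of nearly aligned directions.

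## 2 Related work

ZO-SGD finds an $\epsilon$-stationary point with $O(d\epsilon^{-4})$ evaluations [4]. Fang et al. [2] and Ji et al. [3] reduced this to $O(d\epsilon^{-3})$ with shared or coordinate directions. Ji et al. also identified the unshared directions of ZO-SVRG as a source of its error. These are upper bounds, and they do not show that sharing is necessary.

Carmon et al. [5] and Arjevani et al. [6] proved the basic first-order lower bounds. Peng et al. [7] treated individually smooth finite sums. The closest ZO result is the $\Omega(d\epsilon^{-4})$ bound of Xia and Yuan [8], which requires dimension at least of order $\epsilon^{-2}$. They impose smoothness only on the average and allow arbitrary reuse of samples. Under the individual smoothness assumed in [1], their bound cannot hold, by [2, 3]. We know of no earlier lower bound that depends on how the directions are coupled.

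Our lower bound borrows gated chains and a bounded radial map from [5], and the idea of making the average less curved than the components from [6]. Giving each component a noisy copy of a hidden direction follows [7, 8], as does charging information stage by stage. Low-dimensional hard functions for noiseless optimization appear in [9, 10]. We give a separate short construction because we need the hidden vectors to enter linearly.

Our algorithm uses nested reference points [11], the batch allocation of multilevel Monte Carlo [12], and a sketched control variate [13]. Counting full gradients as a separate resource follows [14].

## 3 Preliminaries

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. Norms are Euclidean or operator norms. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

### 3.1 Assumptions

**A1:** Each $\nabla f_i$ is $L$-Lipschitz.

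**A2:** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

**A3:** $f(0)-\inf f\le\Delta$.

A1 and A2 are the assumptions of [1]. For a target accuracy $\epsilon$, put

$$K=L\Delta/\epsilon^2,\qquad \nu=\sigma/\epsilon .$$

### 3.2 Paired ZO queries

A *design* is a random pair of matrices $U=[u_1,\dots,u_q]$ and $V=[v_1,\dots,v_q]$ with unit columns in $\mathbb R^d$, where $q\le d$. An algorithm has two oracles.

- **Paired query.** The algorithm chooses $x,y\in\mathbb R^d$ and $\mu>0$. The oracle then draws a uniform index $i$ and a fresh $(U,V)$. It returns $i$, $U$, $V$ and
$$\frac{f_i(x+\mu u_a)-f_i(x)}\mu,\qquad\frac{f_i(y+\mu v_a)-f_i(y)}\mu,\qquad a=1,\dots,q.$$
- **Snapshot.** The algorithm chooses $x$ and receives $\nabla f(x)$.

An inner iteration of ZO-SVRG-Ave [1] amounts to $b$ paired queries. A snapshot is an exact version of the estimate that opens each of its epochs.

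Let $N^*$ be the least number of paired queries with which an algorithm using at most $S$ snapshots returns $\bar x$ satisfying $\|\nabla f(\bar x)\|\le\epsilon$ with probability at least $2/3$, on every instance obeying A1–A3. The worst case includes the choice of $n$.

We call two kinds of design *admissible*.

- **Spherical.** The columns of $U$ are independent and uniform on the sphere. The matrix $V$ is either an independent copy of $U$ or equal to $U$.
- **Orthonormal.** Each of $U,V$ has orthonormal columns. Their joint law is arbitrary, subject to two symmetries. It is unchanged when one signed permutation of the coordinates is applied to all columns, and when any pair $u_a,v_a$ is negated together.

Spherical designs have both symmetries as well. Let $P_U,P_V$ be the orthogonal projections onto the column spans. The numbers $\sin^2\theta_j$ in (2) are the eigenvalues of $P_U(I-P_V)P_U$ on the range of $P_U$. Define

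$$\psi(t)=\frac d{tJ(t)} .$$

Since $t^2J(t)$ is nondecreasing, $\psi(t)/t$ is nonincreasing.

## 4 Minimax complexity of ZO variance reduction

### 4.1 Gradient blending through principal angles

As $\mu\to0$, a paired query reveals $P_U\nabla f_i(x)$ and $P_V\nabla f_i(y)$. We describe the algorithm in this limit and pass to positive $\mu$ in Appendix A.2. Given an estimate $g$ of $\nabla f(y)$ and a scale $t>0$, set

$$\hat g=g+\frac d{J(t)}B\big[P_U(\nabla f_i(x)-g)-P_V(\nabla f_i(y)-g)\big],\qquad B=\big(t^2P_U+P_U(I-P_V)P_U\big)^{+},\tag{3}$$

where $+$ denotes the pseudoinverse. Thus the $j$th principal direction receives weight $1/(t^2+\sin^2\theta_j)$.

**Proposition 1.** *Suppose A1 and A2 hold and $L\|x-y\|\le t\sigma$. Let $\mathbf e=g-\nabla f(y)$. For some $\rho\in[0,1]$,*

$$\mathbb E\hat g=\nabla f(x)+\rho\,\mathbf e,\qquad\mathbb E\|\hat g-\mathbb E\hat g\|^2\le\frac{2d}{J(t)}\big(2\sigma^2+\|\mathbf e\|^2\big).$$

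**Proof:** See Appendix A.1. □

### 4.2 Algorithm and complexity analysis

Let $t_h=2^h/\nu$, and let $H$ be the largest integer with $2^H\le\min\{\nu,K/S\}$.

> **Algorithm 1.** Set $x_0=0$, $T=\lceil100K\rceil$, $m=2^{H+8}$ and $\Psi=\sum_{h=0}^{H+7}\sqrt{\psi(t_h)}$. For $k=0,\dots,T-1$:
>
> 1. If $k=0$, or if $m\mid k$ and $K/S\le\nu$, take a snapshot $g_k=\nabla f(x_k)$.
> 2. Otherwise, if $m\mid k$, let $g_k$ be the average of $\lceil2200\nu^2d/q\rceil$ independent copies of $g_{k-1}+\frac dqP_U(\nabla f_i(x_k)-g_{k-1})$.
> 3. Otherwise, let $2^h$ be the largest power of two dividing $k$. Let $g_k$ be the average of $b_h=\lceil2200\,\nu2^h\Psi\sqrt{\psi(t_h)}\rceil$ independent copies of (3) with $(x,y,g,t)=(x_k,x_{k-2^h},g_{k-2^h},t_h)$.
> 4. Let $\bar g_k$ be the projection of $g_k$ onto the ball of radius $\epsilon$, and set $x_{k+1}=x_k-\bar g_k/L$.
>
> Return a uniformly random point of $x_0,\dots,x_{T-1}$.

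**Theorem 1.** *There are universal constants $c_0,C_0>0$ with the following property. Suppose*

$$\nu\ge1,\qquad1\le S\le c_0K,\qquad d\ge C_0\log^2(K\nu).\tag{4}$$

*Then, for every admissible design,*

$$c\,K\nu\max_{0\le h\le H}\psi(t_h)\ \le\ N^*\ \le\ C\,K\nu\Big(\sum_{h=0}^H\sqrt{\psi(t_h)}\Big)^2 .$$

**Proof:** See Appendix A.2 for the upper bound and Appendices A.3–A.5 for the lower bound. □

The two sides differ by a factor of at most $C(H+1)^2$. The restriction on $S$ is necessary up to a constant, since gradient descent succeeds with $O(K)$ snapshots alone.

The reason $J$ governs the lower bound is as follows. Components can differ by a linear term of slope $\sigma$, and also by curved terms whose gradients have size $t\sigma$. Subtracting two measurements at angle $\theta$ leaves a fraction $\sin\theta$ of the first noise and all of the second. The precision of the result is therefore proportional to $1/(t^2+\sin^2\theta)$.

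## 5 The threshold at $q=d/2$

We now evaluate $J$ for independent spherical directions. Write $\kappa=d-2q$.

**Proposition 2.** *For the independent spherical design, $d\ge C$ and $0<t\le1$,*

$$J(t)\asymp\begin{cases}qd/(\kappa+td),&\kappa\ge2,\\ d^2\log\big(1+\frac1{td}\big),&\kappa=1,\\ |\kappa|/t^2+d/t,&\kappa\le0.\end{cases}$$

**Proof:** See Appendix A.6. □

**Theorem 2.** *Assume (4). For the independent spherical design, $cN_0\le N^*\le C\ell^2N_0$, where*

$$N_0=\begin{cases}K(\kappa\nu^2+d\nu)/q,&2q\le d-2,\\[2pt] K\nu^2/\big(d\log(1+\nu/d)\big),&2q=d-1,\\[2pt] K\nu,&2q=d,\\[2pt] \min\{K\nu,\ dK^2/(|\kappa|S)\},&2q>d,\end{cases}$$

*and $\ell=1+\log\min\{\nu,d/|\kappa|\}$, with $d/0=\infty$.*

**Proof:** See Appendix A.7. □

For fixed $L,\Delta,\sigma$ we have $K\nu^2\propto\epsilon^{-4}$ and $K\nu\propto\epsilon^{-3}$. The factor $\ell$ is bounded whenever $q/d$ stays away from $1/2$. Note also that $S$ is absent from $N_0$ when $2q\le d$. In that range, exact snapshots save at most a factor $O(\ell^2)$ until there are almost enough of them to run gradient descent.

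We next return to the conjecture in [1], which we read as a statement about all algorithms with the same query budget. In $T$ iterations, ZO-SVRG-Ave makes $bT$ paired queries and opens about $T/d$ epochs. The two terms of (1) balance at $T=dbq$.

**Corollary 1.** *Let $L=\Delta=\sigma=1$, $bq\ge C$, $d\ge C\log^2(bq)$ and $T=dbq$. With $bT$ paired queries and $T/d$ snapshots, the best attainable $\epsilon^2$ is*

1. *$\Theta((bq)^{-1})$ for independent spherical directions with $q\le d/3$;*
2. *$\Theta((bq)^{-3/2})$ for independent spherical directions with $q\ge2d/3$, and for shared directions with any $q$.*

*In case 2, $O((bq)^{-4/3})$ is attainable without snapshots.*

**Corollary 2.** *Under (4), the orders in Table 1 are exact up to universal constants.*

**Proof of both corollaries:** See Appendix A.7. □

**Table 1:** Minimax number of paired queries. Each paired query uses $2q+2$ function values.

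| Design | Order of $J(t)$, $t\le1$ | Order of $N^*$ |
|---|---|---|
| Independent spherical, $q\le d/3$ | $q$ | $\frac dqK\nu^2$ |
| Independent spherical, $q\ge2d/3$ | $d/t^2$ | $\min\{K\nu,K^2/S\}$ |
| Shared directions, $U=V$ | $q/t^2$ | $\frac dq\min\{K\nu,K^2/S\}$ |
| Two independent sets of $q$ signed coordinates | $q+q^2/(dt^2)$ | $\min\{\frac dqK\nu^2,(\frac dq)^{3/2}K\nu,(\frac dq)^2K^2/S\}$ |
| One uniform pair at fixed angle $\theta$ | $1/(t^2+\sin^2\theta)$ | $d\min\{K\nu,K^2/S\}+dK\nu^2\sin^2\theta$ |

The fourth row shows that independence alone is not the obstacle. Independent coordinates occasionally coincide, which permits variance reduction even at $q=1$. The last row shows how accurately a direction must be reproduced. With one snapshot and $\nu\le K$, the shared-direction complexity is retained exactly when $\sin^2\theta=O(\epsilon/\sigma)$.

**Remark 1.** For independent spherical directions with $q\le d/3$, the lower bound persists if the oracle also returns $f_i(x)-f_i(y)$. It then reveals all $2q+2$ values up to a common shift. See Appendix A.4.

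## 6 Conclusion

The complexity of ZO variance reduction is determined by the principal angles between the directions used at the two points. With independent spherical directions, the slow rate of ZO-SVRG reflects missing information below $q=d/2$ and can be avoided from that point on.

Two cases remain open. The logarithmic gap near the threshold is not closed. Also, our lower bound takes $n$ so large that sampled components do not repeat, so it does not cover small sums.

## A Supplementary material

### A.1 Proof of Proposition 1

A matrix that commutes with all signed permutations is a multiple of $I$. Each expectation below is therefore determined by its trace. Writing $J=J(t)$,

$$\mathbb EB=\tfrac JdI,\qquad\mathbb E[BP_V]=\rho\tfrac JdI,\qquad\mathbb EB^2\preceq\tfrac J{dt^2}I,\qquad\mathbb E[(I-P_V)B^2(I-P_V)]\preceq\tfrac JdI.$$

Here $\rho J=\mathbb E\sum_j\cos^2\theta_j/(t^2+\sin^2\theta_j)$. The trace in the last expression is $\mathbb E\sum_j\sin^2\theta_j/(t^2+\sin^2\theta_j)^2$.

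Since $BP_U=B$, the first two identities give the mean. For the variance, write

$$\hat g-g=\tfrac dJ\big[B(\nabla f_i(x)-\nabla f_i(y))+B(I-P_V)(\nabla f_i(y)-g)\big].$$

We have $\|\nabla f_i(x)-\nabla f_i(y)\|\le t\sigma$ and $\mathbb E\|\nabla f_i(y)-g\|^2\le\sigma^2+\|\mathbf e\|^2$. The index $i$ is independent of $(U,V)$, so the last two matrix bounds finish the proof. □

### A.2 Proof of Theorem 1: upper bound

**Estimation error.** Let $\mathbf e_k=g_k-\nabla f(x_k)$. We show by induction that $\mathbb E\|\mathbf e_k\|^2\le\epsilon^2/200$, which is at most $\sigma^2$.

Step 1 has no error. In Step 2, each copy is unbiased and has mean squared error at most

$$\tfrac dq\big(\sigma^2+2\epsilon^2+2\mathbb E\|\mathbf e_{k-1}\|^2\big)\le5\sigma^2d/q.$$

Hence $\mathbb E\|\mathbf e_k\|^2\le5\epsilon^2/2200$ in that step.

In Step 3, $L\|x_k-x_{k-2^h}\|\le2^h\epsilon=t_h\sigma$. Proposition 1 gives

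$$\mathbb E\|\mathbf e_k\|^2-\mathbb E\|\mathbf e_{k-2^h}\|^2\le\frac{6\sigma^2t_h\psi(t_h)}{b_h}\le\frac{6\epsilon^2}{2200}\cdot\frac{\sqrt{\psi(t_h)}}\Psi .$$

Following the references back to a multiple of $m$ uses each level $h$ at most once. The total error is thus at most $11\epsilon^2/2200=\epsilon^2/200$.

**Descent.** Since $\langle g_k,\bar g_k\rangle\ge\|\bar g_k\|^2$, smoothness gives

$$f(x_{k+1})\le f(x_k)-\|\bar g_k\|^2/(4L)+\|\mathbf e_k\|^2/L.$$

For a uniform index $k$, it follows that $\mathbb E\|\bar g_k\|^2\le4L\Delta/T+\epsilon^2/50\le0.06\epsilon^2$. If $\|\nabla f(x_k)\|>0.98\epsilon$, then $\|\bar g_k\|$ or $\|\mathbf e_k\|$ is at least $0.49\epsilon$. By Markov's inequality, this has probability at most $0.065/0.49^2<0.28$.

**Cost.** If $K/S\le\nu$, then $m>128K/S\ge T/S$, so at most $S$ snapshots are used. Otherwise one snapshot is used and $t_H>1/2$. Step 2 then costs $O(K\nu d/q)$, which is $O(K\nu\psi(t_H))$ because $\psi(t)\ge td/q$.

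Step 3 costs at most $\sum_hT2^{-h}b_h\le2T+2200T\nu\Psi^2$. Finally, $\nu\psi(t_0)\ge1$, and $\psi(2t)\le2\psi(t)$ gives $\Psi\le C\sum_{h\le H}\sqrt{\psi(t_h)}$. This proves the stated query bound.

**Positive smoothing parameter.** Let $Y$ be the vector of differences at $x$. Then $U(U^\top U)^{-1}Y$ is within $L\mu\sqrt q/(2s_{\min}(U))$ of $P_U\nabla f_i(x)$, where $s_{\min}$ is the least singular value. The same holds at $y$. With probability $0.99$, all these singular values during the run exceed a positive number depending only on the design and the budget.

Run the exact and finite-difference algorithms with the same draws. Every update is Lipschitz in the earlier iterates, estimates and measurement errors, with constants independent of the instance. This follows from A1, $\|B\|\le t^{-2}$, and nonexpansiveness of projection. For a sufficiently small $\mu$, independent of the instance, the outputs therefore differ by at most $0.02\epsilon/L$ on this event. The total failure probability is below $1/3$. □

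The initial snapshot can be replaced by an average of $O(\frac dq(\nu^2+K))$ copies of $\frac dqP_U\nabla f_i(0)$, because $\|\nabla f(0)\|^2\le2L\Delta$.

### A.3 The hard function

Let $\phi(y)=y/\sqrt{1+\|y\|^2}$. In every dimension $\|\phi\|<1$, and the first two derivatives of $\phi$ have norm at most $C$.

**Lemma 1.** *Let $\|\omega\|=1$ and $p(y)=\langle\omega,\phi(y)\rangle$. If $p(y)\le1/2$ and $\lambda\ge4$, then $\|y-\lambda\nabla p(y)\|\ge1/8$.*

**Proof:** Put $s=\sqrt{1+\|y\|^2}$, so that $\nabla p=(\omega-p\phi)/s$. Then

$$\langle y-\lambda\nabla p,\phi-\omega\rangle=s(1-p)-\frac1s+\frac\lambda s\Big(1-p^2-\frac p{s^2}\Big).$$

The last bracket is at least $1/4$ if $0\le p\le1/2$, and at least $1/s^2$ if $p<0$. The expression is therefore at least

$$s/2-1/s+1/s^3=s/4+s(1/2-1/s^2)^2\ge1/4.$$

Now use $\|\phi-\omega\|\le2$. □

Fix smooth nondecreasing functions $\Gamma,\Lambda$ such that:

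- $\Gamma=0$ on $(-\infty,1/3]$ and $\Gamma=1$ on $[1/2,\infty)$;
- $\Lambda=0$ on $(-\infty,1/4]$ and $\Lambda'\ge4$ on $[1/3,1/2]$.

For a depth $D\ge1$, split $x=(x^0,x^1,\tilde x^1,\dots,x^D,\tilde x^D)$. Every block except $x^0$ has dimension $d'=\lfloor d/(4D)\rfloor$. The block $x^0$ has the remaining dimension $d_0\ge d/2$. Put $R_r=(3/2)^r$ and

$$Q_r(x)=\frac{\|x^0\|^2}2+\sum_{j=1}^r\frac{\|x^j\|^2+\|\tilde x^j\|^2}{2R_j},\qquad E_0=32,\quad E_r=2E_{r-1}+(16+\Lambda(1))R_r .$$

Note that $E_r\le C2^r$.

We attach functions $(A,\chi)$ to each node of a complete binary tree of depth $D$. Each node has its own hidden vectors, called *keys*, and each key has a *correlation*.

A leaf has a key $\xi\in\mathbb R^{d_0}$ with correlation $p=\langle\xi/\|\xi\|,\phi(x^0)\rangle$. Set

$$A=16+8\langle\xi,\phi(x^0)\rangle,\qquad\chi=\Gamma(p).$$

A node at height $r\ge1$ has children $(A_-,\chi_-)$, $(A_+,\chi_+)$ and unit keys $\omega,\tilde\omega\in\mathbb R^{d'}$. With $R=R_r$, their correlations are $p=\langle\omega,\phi(x^r/R)\rangle$ and $\tilde p=\langle\tilde\omega,\phi(\tilde x^r/R)\rangle$. Set $\alpha=\Gamma(p)$, $\chi=\Gamma(\tilde p)$ and

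$$A=(1-\alpha)\big[A_-+4R\chi_-(1+p)\big]+\alpha\big[A_++4R\chi_+(1+\tilde p)+E_{r-1}+8R\big]+R\Lambda(p).\tag{5}$$

Let $F=Q_D-A$, where $A$ belongs to the root.

Number the keys recursively in this order: the keys of the first child, then $\omega$, then the keys of the second child, then $\tilde\omega$. No two leaf keys are consecutive, and the last key is not a leaf key. Let $p_j$ be the correlation of key $j$. We say that $x$ *exposes* key $j$ if $p_j(x)\ge1/4$.

For a leaf key $j$, let $W_j$ be the product of the factors $\alpha$ or $1-\alpha$ along its path to the root. Put $\Phi_j(x)=W_j(x)\phi(x^0)$. Our noise functions have the form

$$\zeta(x)=\langle z,x\rangle+\sum_{j\text{ leaf}}\langle w_j,\Phi_j(x)\rangle .\tag{6}$$

**Lemma 2.** *Suppose all leaf keys have norm in $[1/2,2]$. Then:*

1. *$F(0)-\inf F\le C2^D$ and $\|\nabla^2F\|\le C$.*
2. *$\|\nabla\zeta\|\le\|z\|+C\max_j\|w_j\|$ and $\|\nabla^2\zeta\|\le C\max_j\|w_j\|$.*
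3. *$\|\nabla F(x)\|\ge1/8$ unless $x$ exposes the last key.*

**Proof:** By induction, $0\le A\le E_r$ at height $r$. This gives the gap bound. It also shows that the second bracket in (5) is at least the first.

The functions $p,\tilde p,\alpha,\chi_\pm$ have gradients bounded by $C/R$ and Hessians bounded by $C/R^2$. Moreover, $A-(1-\alpha)A_--\alpha(A_++E_{r-1})$ is $R$ times a fixed smooth function of $p,\tilde p,\chi_\pm$. Hence uniform bounds $G_r,L_r$ on $\|\nabla A\|,\|\nabla^2A\|$ can be chosen with

$$G_r\le G_{r-1}+C2^r/R_r,\qquad L_r\le L_{r-1}+C\big(G_{r-1}/R_r+2^r/R_r^2\big).$$

Thus $G_r\le C(4/3)^r$ and $L_r\le L_{r-1}+C(8/9)^r$, which proves part 1.

The sum in (6) is built by the same convex combinations, and its values are bounded by $\max_j\|w_j\|$. At height $r$, each of its two derivative bounds grows by at most $C\max_j\|w_j\|/R_r$. Summing proves part 2.

For part 3, we prove the following claim by induction on the height: if $\chi(x)<1$, then $\|\nabla(Q_r-A-\lambda\chi)(x)\|\ge1/8$ for every constant $\lambda\ge0$.

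At a leaf, this is Lemma 1 with coefficient $8\|\xi\|+\lambda\Gamma'(p)$. At height $r$, the hypothesis gives $\tilde p<1/2$, and there are three cases. In each, Lemma 1 is applied to a block divided by $R$.

- If $1/3\le p\le1/2$, then $\partial_pA/R\ge\Lambda'(p)\ge4$. Apply Lemma 1 in block $x^r$.
- If $p<1/3$ and $\chi_-=1$, then again $\partial_pA/R\ge4$. If $p<1/3$ and $\chi_-<1$, the gradient in the lower blocks is that of $Q_{r-1}-A_--4R(1+p)\chi_-$, and the induction hypothesis applies.
- If $p>1/2$ and $\chi_+=1$, apply Lemma 1 in block $\tilde x^r$ with coefficient $4+\lambda\Gamma'(\tilde p)/R$. If $p>1/2$ and $\chi_+<1$, apply the induction hypothesis to the second child.

At the root, $\chi=1$ implies that the last key is exposed. □

Let $F^{[j]},\zeta^{[j]},\Phi_j^{[j]}$ be obtained by replacing $\Gamma(p_l)$ and $\Lambda(p_l)$ by zero for every $l\ge j$.

**Lemma 3.** *The functions $F^{[j]},\zeta^{[j]}$ do not depend on the keys after $j$. They agree with $F,\zeta$ near any point that exposes no key $l\ge j$. If key $j$ is a leaf key $\xi$, then*

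$$F^{[j]}(x)+\zeta^{[j]}(x)=\langle z,x\rangle+\langle w_j-8\xi,\Phi^{[j]}_j(x)\rangle+\text{remainder},\tag{7}$$

*where $\Phi_j^{[j]}$ and the remainder are determined by the keys and vectors $w_l$ with $l<j$.*

**Proof:** Agreement holds because both gates vanish below $1/4$. Outside the gates, key $l\ge2$ and its noise vector occur only in terms that contain the factor $\Gamma(p_{l-1})$. For $\omega$ this factor is $\chi_-$, and for $\tilde\omega$ it is $\chi_+$. A leaf key other than the first is the first key of some second child, and the factor is the $\alpha$ of that child's parent. All such terms with $l>j$ therefore vanish after truncation. The terms that remain give (7). □

### A.4 Information in one paired query

Fix a leaf key $j$ and write $\Phi=\Phi_j^{[j]}=W\phi(x^0)$. Here $W$ is a product of factors $\Gamma(\langle\omega_r,\phi(x^r/R_r)\rangle)$ over distinct heights $r$. In particular, $\Phi$ is $C$-Lipschitz.

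Fix $x,y,\mu$. Let $M$ be the $2q\times d_0$ matrix with rows $(\Phi(x+\mu u_a)-\Phi(x))/\mu$ and $(\Phi(y+\mu v_a)-\Phi(y))/\mu$. Let $G=[U,V]^\top[U,V]$. For positive semidefinite $X$, define

$$\mathcal J(X,G)=\operatorname{tr}\big[X(t^2X+G)^+\big].$$

If $G\succ0$, this equals $\operatorname{tr}\varphi(G^{-1/2}XG^{-1/2})$ with $\varphi(s)=s/(1+t^2s)$. So $\mathcal J$ is nondecreasing and concave in $X$. Replacing $G$ by $G+\delta I$ and letting $\delta\downarrow0$ extends both properties to singular $G$.

**Lemma 4.** *For every admissible design and $d\ge C$, we have $\mathbb E\,\mathcal J(MM^\top,G)\le CJ(t)$, uniformly in $x,y,\mu$.*

**Proof:** *Central differences.* For block vectors $a,u$, put $s_\pm=\sqrt{1+\|a\pm u\|^2}$ and $\hat a=a/\|a\|$, with $\hat0=0$. Then

$$\tfrac12[\phi(a+u)-\phi(a-u)]=\tfrac12(s_+^{-1}+s_-^{-1})\,u-\frac{2\langle a,u\rangle}{s_+s_-(s_++s_-)}\,a .$$

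The coefficient of $u$ lies in $[0,1]$. Since $s_++s_-\ge2\|a\|$ and $s_+s_-\ge\|a\|$, the last term has norm at most $|\langle\hat a,u\rangle|$.

Apply this identity in each block, regarding block vectors as elements of $\mathbb R^d$. It gives

$$o_a:=\frac{\Phi(x+\mu u_a)-\Phi(x-\mu u_a)}{2\mu}=\beta_au_a^0+\eta_a,$$

where $0\le\beta_a\le1$ and

$$\|\eta_a\|\le|\langle\hat x^0,u_a\rangle|+C\sum_rR_r^{-1}\big(|\langle\omega_r,u_a\rangle|+|\langle\hat x^r,u_a\rangle|\big).$$

By Minkowski's inequality, $(\sum_a\|\eta_a\|^2)^{1/2}\le C\|U\|$. The matrix $O$ with rows $o_a$ therefore satisfies $\|O\|\le C\|U\|$.

*Forward differences.* Multiply each pair $u_a,v_a$ by an independent uniform sign $\varepsilon_a$, which preserves the design. Multiplying the corresponding rows by the same signs restores $G$ and leaves $\mathcal J$ unchanged. Row $a$ at $x$ is now $o_a+\varepsilon_ao_a'$, where

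$$o_a'=\frac{\Phi(x+\mu u_a)+\Phi(x-\mu u_a)-2\Phi(x)}{2\mu},\qquad\|o_a'\|\le C.$$

The first diagonal block of $MM^\top$ thus has sign average $OO^\top+\operatorname{diag}(\|o_a'\|^2)\preceq C\|U\|^2I$. The block at $y$ is similar. A positive semidefinite matrix with two diagonal blocks is at most twice its block diagonal. By concavity and monotonicity,

$$\mathbb E\,\mathcal J(MM^\top,G)\le\mathbb E\,\mathcal J\big(C\operatorname{diag}(\|U\|^2I,\|V\|^2I),G\big).\tag{8}$$

*Orthonormal designs.* Here $\|U\|=\|V\|=1$, and $G$ has eigenvalues $1\pm\cos\theta_j\ge\frac12\sin^2\theta_j$. Hence (8) is at most $CJ(t)$.

*Shared spherical directions, or independent ones with $q>3d/4$.* At least $2q/3$ angles vanish, so $J(t)\ge2q/(3t^2)$. The general bound $\mathcal J\le2q/t^2$ suffices.

*Independent spherical directions with $q\le3d/4$.* Put $G_U=U^\top U$. By rotation invariance, the orthonormal frame $UG_U^{-1/2}$ is independent of $G_U$, and likewise for $V$.

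Apply the congruence $\operatorname{diag}(G_U^{-1/2},G_V^{-1/2})$ to both arguments on the right of (8). The second argument becomes the Gram matrix of the two orthonormal frames. The first becomes $C\operatorname{diag}(\|U\|^2G_U^{-1},\|V\|^2G_V^{-1})$. By concavity and the orthonormal case, it suffices to show $\mathbb E[\|U\|^2G_U^{-1}]\preceq CI$.

This expectation is a multiple of $I$ by symmetry. Let $U_{-1}$ denote $U$ without its first column. The entry $(G_U^{-1})_{11}$ is the inverse squared distance from $u_1$ to the span of $U_{-1}$. Given $U_{-1}$, its mean is $(d-2)/(d-q-1)\le C$. Also $\|U\|^2\le1+\|U_{-1}\|^2$.

Finally, multiplying the columns of $U$ by independent $\chi_d$ variables produces a standard Gaussian matrix, whose mean squared norm is at most $Cd$. Jensen's inequality then gives $\mathbb E\|U\|^2\le C$. □

For Remark 1, append the row $(\Phi(x)-\Phi(y))/\|x-y\|$ and the direction $(x-y)/\|x-y\|$ when $x\ne y$. Sign averaging now bounds $\mathbb E\mathcal J$ by $C\,\mathbb E[(\|U\|^2+\|V\|^2)\operatorname{tr}G^{-1}]$. Each diagonal entry of $G^{-1}$ is an inverse squared distance with mean $(d-2)/(d-2q-2)\le C$.

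For a random column, this distance is independent of the other columns. For the appended column, it is independent of $\|U\|,\|V\|$ by rotation invariance. Thus $\mathbb E\mathcal J\le Cq\le CJ(t)$ for $t\le1$, and the next section applies unchanged.

### A.5 Proof of Theorem 1: lower bound

**The instance.** Fix $h\le H$ and put $t=\max\{1/\nu,c_0t_h\}$. Then

$$t\le1,\qquad\psi(t)\ge c_0\psi(t_h),\qquad K/(t\nu)\ge S/c_0 .$$

Let $2^D$ be the largest power of two not exceeding $c_1K/(t\nu)$, for a small constant $c_1$. Taking $c_0\le c_1/8$ ensures $2^D\ge4S$.

Draw all keys independently. Leaf keys are $\mathcal N(0,I/d_0)$ and the others are uniform on their spheres. Draw independent noise functions $\zeta_1,\dots,\zeta_{n/2}$ of the form (6), with independent coefficients

$$z\sim\mathcal N(0,\varsigma^2I/d),\qquad w_j\sim\mathcal N(0,\varsigma^2t^2I/d),\qquad\varsigma=c_2\nu .$$

Replace $\zeta_i$ by zero if $\|z\|>2\varsigma$ or some $\|w_j\|>2\varsigma t$. Put $\zeta_{i+n/2}=-\zeta_i$ and

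$$f_i(x)=16\epsilon\lambda\,(F+\zeta_i)(x/\lambda),\qquad\lambda=C_1t\nu\epsilon/L .$$

Suppose the leaf keys have norm in $[1/2,2]$. By Lemma 2 and $t\nu\ge1$, A2 holds for small $c_2$, A1 holds for large $C_1$, and then A3 holds for small $c_1$. The noise averages to zero, so $\|\nabla f(x)\|\ge2\epsilon$ unless $x/\lambda$ exposes the last key. From now on we work in the rescaled variable.

Put $n_0=\lfloor c_3d\nu^2/J(t)\rfloor$ for a small constant $c_3$. Consider an algorithm making $N<2^{D-1}(n_0+1)$ paired queries, and take any even $n\ge100(N+1)^2$. Since $J(t)\ge1/2$, the numbers $N,S,n_0,2^D$ are bounded by a fixed polynomial in $K\nu d$.

By Gaussian norm concentration and (4), the following hold with probability at least $0.98$:

- all leaf keys have norm in $[1/2,2]$;
- no pair $\{i,i+n/2\}$ is sampled twice;
- no sampled noise function was replaced by zero.

At a cost of $0.02$ in probability, we may therefore analyze the process with unrestricted Gaussian keys and fresh Gaussian noise in every paired query.

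**Stages.** We define a modified interaction with one stage per leaf key, in order. Suppose the current leaf key is $j$. A query *closes* the stage if it is a snapshot or if one of its evaluation points exposes key $j$. Closing queries are answered using the truncation $[j+1]$, and all others using $[j]$. The interaction ends when the last stage closes or the algorithm stops.

Leaf keys are not consecutive. By Lemma 3, key $j$ is therefore independent of the history at the start of its stage. Also, every point chosen during that stage, including a possible output, is independent of the keys after $j$.

A uniform unit vector in $\mathbb R^{k}$ has inner product at least $1/4$ with a fixed vector of the unit ball with probability at most $e^{-k/32}$. There are fewer than $3\cdot2^D$ keys. So the probability that some point exposes a key after the current one is at most

$$(N+S+1)(2q+2)\cdot3\cdot2^De^{-d'/32}\le0.01 .$$

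The last inequality follows from (4), since $D\le\log_2K$ gives $d'\ge c\sqrt{C_0d}$.

Outside this event, the modified answers are the true answers. A successful output must then come after all $2^D$ stages have closed.

**Cost of a stage.** Call a stage *fast* if it is closed by one of its first $n_0$ paired queries. We show that this has probability at most $0.01$, conditionally on the past. We may assume $n_0\ge1$.

Condition on the history at the start of the stage, the earlier keys, and the algorithm's randomness. Let $\xi$ be the current key. Answer the next $n_0$ paired queries using $[j]$, whether or not they expose it. If the algorithm stops or requests a snapshot, complete the sequence with arbitrary fixed queries. Let $\mathcal T$ be the resulting transcript, augmented by each sample's vectors $w_l$ for $l<j$. Its query points agree with those of the stage up to closure.

By (7), after known terms are subtracted, each answer is

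$$M(w_j-8\xi)+[U,V]^\top z .$$

This is a linear observation of $\xi$ with Gaussian noise of covariance $\frac{\varsigma^2}d(t^2MM^\top+G)$. The range of this covariance contains the range of $M$. The posterior of $\xi$ thus remains Gaussian, with covariance at most $I/d_0\preceq2I/d$.

Using $\log\det(I+X)\le\operatorname{tr}X$, one answer carries at most $64\varsigma^{-2}\mathcal J(MM^\top,G)$ nats about $\xi$. The directions are drawn after $x,y,\mu$ are chosen, so Lemma 4 applies. The chain rule gives

$$I(\xi;\mathcal T)\le Cn_0J(t)/\nu^2\le Cc_3d .$$

Let $\mathcal E$ be the event that some point in $\mathcal T$ exposes $\xi$. If $\xi$ and $\mathcal T$ were independent, its probability would be at most $n_0(2q+2)e^{-d_0/32}\le e^{-d/128}$. Data processing for relative entropy yields

$$\Pr(\mathcal E)\le\frac{I(\xi;\mathcal T)+\log2}{d/128}\le0.01$$

for small $c_3$ and large $C_0$. A fast stage implies $\mathcal E$.

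**Counting.** Snapshots close at most $2^D/4$ stages. Fewer than $2^D/2$ stages can contain more than $n_0$ paired queries. Closing all stages therefore requires more than $2^D/4$ fast ones, which has probability at most $0.04$ by Markov's inequality.

The probability that the instance is valid and the algorithm succeeds is thus at most $0.07$. Since the instance is valid with probability at least $0.98$, some valid instance has success probability below $2/3$. Hence

$$N^*\ge2^{D-1}(n_0+1)\ge c\,\frac K{t\nu}\cdot\frac{d\nu^2}{J(t)}\ge c\,K\nu\,\psi(t_h).\qquad\square$$

### A.6 Proof of Proposition 2

By rotation invariance, let $V$ span the first $q$ coordinates, and let $U$ span the columns of a standard Gaussian matrix. For its first $r\le q$ columns, let $\Sigma_r$ be their Gram matrix, and let $\mathcal W_r$ be the Gram matrix of their last $d-q$ coordinates. Set

$$\Xi_r=\Sigma_r^{-1/2}\mathcal W_r\Sigma_r^{-1/2},\qquad X_r=\operatorname{tr}(t^2I+\Xi_r)^{-1},\qquad\gamma=d-q-r .$$

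The matrix $\Xi_r$ is the compression of $I-P_V$ to the span of these columns, and it is independent of $\Sigma_r$. We have $J=\mathbb EX_q$. Cauchy interlacing gives $X_r\le X_q\le X_r+(q-r)/t^2$.

We use three published facts.

**(a)** [15, 16] An $r\times r$ standard Wishart matrix $\mathcal W$ with $r+\gamma$ degrees of freedom satisfies

$$\mathbb E\mathcal W^{-1}=\frac I{\gamma-1}\quad(\gamma\ge2),\qquad\mathbb E\operatorname{tr}\mathcal W^{-2}=\frac{r(r+\gamma-1)}{\gamma(\gamma-1)(\gamma-3)}\quad(\gamma\ge4).$$

**(b)** [15, Section 3.3] For $\gamma\ge0$, the eigenvalues of $\Xi_r$ have density on $(0,1)^r$ proportional to

$$\prod_j\lambda_j^{(\gamma-1)/2}(1-\lambda_j)^{(q-r-1)/2}\prod_{i<j}|\lambda_i-\lambda_j|.$$

**(c)** [17] A $q\times q$ standard Gaussian matrix has least singular value at most $s$ with probability at most $2.35\sqrt q\,s$.

**Moment bounds.** When $\gamma\ge0$ we have $r\le d/2$. By (a), independence, and Jensen's inequality in $\Sigma_r^{-1}$,

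$$\mathbb E\operatorname{tr}\Xi_r^{-1}=\frac{r(d-r-1)}{\gamma-1}\quad(\gamma\ge2),\qquad\mathbb E\operatorname{tr}\Xi_r^{-2}\le d^2\,\mathbb E\operatorname{tr}\mathcal W_r^{-2}\le\frac{Crd^3}{\gamma^3}\quad(\gamma\ge4).$$

Cauchy–Schwarz gives $(\mathbb E\operatorname{tr}\Xi_r^{-1})^2\le\mathbb EX_r\cdot\mathbb E\operatorname{tr}(\Xi_r^{-1}+t^2\Xi_r^{-2})$. Consequently,

$$J\ge\frac{c\,rd/\gamma}{1+(td/\gamma)^2}\quad(\gamma\ge4),\qquad J\le\frac{q-r}{t^2}+\frac{Crd}\gamma\quad(\gamma\ge2).\tag{9}$$

We also have $q/2\le J\le q/t^2$. If $\kappa<0$, at least $|\kappa|$ angles vanish, so $J\ge|\kappa|/t^2$. If $\kappa\ge2$, taking $r=q$ in (9) gives $J\le Cqd/\kappa$. These bounds prove the proposition when $t\ge1/100$ or $|\kappa|\ge d/100$.

Otherwise take $\gamma=|\kappa|+4+\lfloor td\rfloor$. Then $r\asymp d$ and $0\le q-r\le2\gamma$, so (9) gives

$$cd^2/\gamma\le J\le2\gamma/t^2+Cd^2/\gamma .$$

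If $td\ge\max\{|\kappa|,1\}$, both sides have order $d/t$. If $td<|\kappa|$, then $\gamma\asymp|\kappa|$. Together with the preceding bounds, this gives $J\asymp|\kappa|/t^2$ for $\kappa<0$ and $J\asymp d^2/\kappa$ for $\kappa\ge2$. Only $\kappa\in\{0,1\}$ with $td<1$ remains.

**The case $\kappa=1$.** Consider more generally $\gamma=1$ with $r\asymp q\asymp d$. Substituting $1-\lambda_j=(1-\tau)(1-\lambda_j')$ in (b) gives

$$\Pr(\lambda_{\min}(\Xi_r)>\tau)=(1-\tau)^{rq/2}.\tag{10}$$

The smallest eigenvalue therefore contributes order $d^2\log(1+1/(td))$ to $\mathbb EX_r$. By interlacing, the others contribute at most $\mathbb E\operatorname{tr}\Xi_{r-1}^{-1}\le Cd^2$. Taking $r=q$ proves this case.

**The case $\kappa=0$.** The eigenvalues other than the smallest contribute at most $\mathbb EX_{q-1}$. By the preceding calculation, this is at most $Cd^2\log(1+1/(td))\le Cd/t$.

Let $\pi(s)=\Pr(\lambda_{\min}(\Xi_q)\le s^2)$. We have $\lambda_{\min}(\mathcal W_q)\le\|\Sigma_q\|\lambda_{\min}(\Xi_q)$. Also $\|\Sigma_q\|\le Cd$ with probability at least $1/2$, independently of $\Xi_q$. Fact (c) then gives $\pi(s)\le Cds$. The smallest eigenvalue thus contributes

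$$\int_0^\infty\frac{2s\,\pi(s)}{(t^2+s^2)^2}\,ds\le\frac{Cd}t .$$

For the reverse bound, apply (b) with $\gamma=0$ and $r=q$. The density of $\sqrt{\lambda_{\min}}$ at $s$ is an integral over $\lambda_2,\dots,\lambda_q\in(s^2,1)$. Its integrand depends on $s$ only through $(1-s^2)^{-1/2}\prod_{j\ge2}(\lambda_j-s^2)$. This factor decreases with $s$, and the domain shrinks, so $\pi$ is concave.

Interlacing and (10) with $r=q-1$ give $\pi(1/d)\ge c$. Hence $\pi(t)\ge ctd$, and $J\ge\pi(t)/(2t^2)\ge cd/t$. □

### A.7 Proofs of Theorem 2 and the corollaries

**Theorem 2.** Proposition 2 gives

$$\psi(t)\asymp\frac\kappa{qt}+\frac dq\ \ (\kappa\ge2),\qquad\psi(t)\asymp\frac1{td\log(1+\frac1{td})}\ \ (\kappa=1),\qquad\psi(t)\asymp\min\Big\{1,\frac{td}{|\kappa|}\Big\}\ \ (\kappa\le0).$$

Up to constants, the maximum is at $t_0=1/\nu$ when $\kappa\ge0$. It is at $t_H\asymp\min\{1,K/(S\nu)\}$ when $\kappa<0$. Thus $K\nu\max_h\psi(t_h)\asymp N_0$.

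The terms $\sqrt{\psi(t_h)}$ with $t_h<|\kappa|/d$ are dominated by a geometric series, so their sum is at most $C$ times their maximum. There are at most $C\ell$ other terms. Theorem 1 completes the proof. □

**Corollary 2.** The first two values of $J$ in Table 1 follow from Proposition 2, and the third and fifth from (2). Two independent coordinate sets share $q^2/d$ coordinates on average. Each shared coordinate gives angle $0$, and the other angles are $\pi/2$, which gives the fourth value.

In every row, $\psi$ is comparable to a minimum or a sum of at most two multiples of $t^{\pm1}$. The sum in Theorem 1 is therefore comparable to its largest term. The maximum of $\psi$ occurs, up to constants, at $t_0$ or $t_H$. The exception is the fourth row, where it occurs at $\sqrt{q/d}$ if that value lies between them. Substitution gives the table. □

**Corollary 1.** Here $K=\epsilon^{-2}$, $\nu=\epsilon^{-1}$ and $S=bq$, and the budget is $\frac dq(bq)^2$ paired queries.

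In case 1, Table 1 gives cost of order $\frac dq\epsilon^{-4}$. At $\epsilon^2=c/(bq)$, condition (4) holds and this exceeds the budget. At $\epsilon^2=C/(bq)$, the budget suffices with one snapshot.

In case 2, the cost has order $\frac dq\min\{\epsilon^{-3},\epsilon^{-4}/(bq)\}$. This meets the budget at $\epsilon^2\asymp(bq)^{-3/2}$, where (4) holds for large $bq$. Without snapshots, run Algorithm 1 with $S=1$ and replace its initial snapshot as at the end of Appendix A.2. The cost is $O(\frac dq\epsilon^{-3})$, which gives $\epsilon^2=O((bq)^{-4/3})$. □
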